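# Collision Avoidance Can Make Over-the-Air Consensus Exponentially Slow in Tight Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the over-the-air (OtA) formation controller of Epp, Molinari and Raisch needs to agree on a centroid. We consider periodic updates on a fixed, connected, undirected network with independent, identically distributed, nonconstant fading that satisfies two mild moment conditions. Fading without collision avoidance, and collision avoidance without fading, both give agreement in polynomial time. We prove that their combination need not. For every gain and update period, there are bounded-degree trees with $n$ agents, and open sets of well-posed formations and safe initial positions, for which the formation is reached almost surely, but halving the disagreement takes $e^{\Theta(n)}$ updates with high probability. In these formations, some pairs clear the danger radius by a margin that is exponentially small relative to the initial disagreement. For larger margins, the lower bound is proportional to the ratio of disagreement to margin. If proximity alarms can be triggered at will, the worst-case time is exponential in the diameter, up to a factor $n$, on every network of bounded degree.

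## I. Introduction

Agents that are to assume a formation must first agree on where to place it. In OtA consensus, they broadcast simultaneously, and each receiver obtains a convex combination of its neighbors' values with unknown fading weights [1], [2]. A planar formation then needs three channel uses per update, whatever the number of agents.

Epp, Molinari and Raisch [3] added collision avoidance to this scheme. An agent in danger is repelled by a potential field, broadcasts its reference instead of its position, and catches up with that reference once it is safe. These rules keep the repulsive forces out of the consensus iteration. The only remaining effect of a proximity alarm is that the agent takes a full averaging step instead of a partial one. In the simulations of [3], OtA consensus needs about as many updates as interference-free communication, and its advantage is expected to grow with the swarm.

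This paper asks whether the remaining effect is harmless: *can collision avoidance delay the agreement itself?* One would expect not, since an alarm only makes an agent follow its neighbors more closely. For periodic updates on a fixed connected undirected graph, with i.i.d. fading as in Assumption 1, we obtain the following answers.

- Without fading, or without alarms, agreement takes polynomial time (Theorem 1).
- With fading and arbitrary alarms, the worst-case time on any bounded-degree graph of diameter $R$ lies between $e^{cR}/(Cn)$ and $e^{CR}$ (Theorem 2).
- The swarm can produce harmful alarms by itself. On certain bounded-degree trees, a formation with margins of order at most $\varepsilon$ and initial disagreement of order $D$ needs at least of order $\min\{D/\varepsilon,e^{cn}\}$ updates (Theorem 3). This is the main result. It holds on an open set of configurations and involves no deadlock.

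Exponentially slow averaging is known for fixed directed graphs [4] and for specially scheduled sequences of undirected graphs [5], [6]. Still longer times occur in flocking, where the graph depends on the state [7]. For undirected graphs with constant degrees, equal-weight averaging takes polynomial time [5]. In our setting, the graph is fixed and undirected, all links have the same statistics, and Theorem 3 uses no external schedule.

Recent OtA analyses use prescribed step sizes [8], or treat general tracking dynamics without collision avoidance [9]. The contraction guaranteed in [9, Lemma 1] for variable step sizes degrades exponentially with the length of a mixing window. Theorem 2 shows that an exponential loss really occurs. Our mechanism is related to controlled biasing of random walks [10] and to the rectification of noise in ratchets [11].

Sections II–V fix the notation and recall the model of [3]. Section VI contains the three theorems and their proofs. Section VII compares communication costs, and Section VIII concludes.

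## II. Notation

The Euclidean norm is $\|\cdot\|$, and superscripts $x,y$ denote planar coordinates. For a sequence $X$, we write $\partial X(k)=X(k+1)-X(k)$. An omitted time argument is $k$.

The communication graph is a fixed connected undirected graph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with diameter $R$. The set $\mathcal N_i$ consists of $i$ and its neighbors. We put $w_i=|\mathcal N_i|$ and $\bar w=\max_iw_i$. Sums over $\{i,j\}$ run over the edges.

Expectation conditional on the channel coefficients of updates $0,\dots,k-1$ is denoted by $\mathbb E_k$, and $\operatorname{rms}_k(X)=(\mathbb E_kX^2)^{1/2}$. Positive constants $c,C$ may change from line to line.

## III. Preliminaries

Agent $i$ has position $p_i(t)\in\mathbb R^2$, controls its own velocity, and is assigned a displacement $d_i\in\mathbb R^2$. The formation is *achieved* if all $p_i(t)-d_i$ converge to one point.

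Two radii $0<\delta_s<\delta_c$ are given. Two agents *collide* if their distance is at most $\delta_s$. An agent is *in danger* if another agent is within distance $\delta_c$, and *safe* otherwise. The formation is *well-posed* if $\|d_i-d_j\|>\delta_c$ for all $i\ne j$. All agents are initially safe.

## IV. Communication Model

At time $t_k=kT$, agent $j$ broadcasts a vector $\mu_j(k)\in\mathbb R^2$ and the constant $1$. After dividing the received signals, agent $i$ holds

$$\zeta_i(k)=\sum_{j\in\mathcal N_i}h_{ij}(k)\mu_j(k),\qquad h_{ij}(k)=\frac{\xi_{ij}(k)}{\sum_{j'\in\mathcal N_i}\xi_{ij'}(k)}.$$

Interference-free communication corresponds to the *equal weights* $h_{ij}=1/w_i$.

**Assumption 1.** The coefficients $\xi_{ij}(k)$, $j\in\mathcal N_i$, are independent copies of a positive, nonconstant random variable $\xi$ with $\mathbb E\xi^2<\infty$ and $\mathbb E\xi^{-\nu}<\infty$ for some $\nu\in(0,1]$.

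This includes Rayleigh fading and the law $\mathcal U(0,1)$ simulated in [3].

**Proposition 1.** *Under Assumption 1, there are $c_0,C_0>0$, depending only on the law of $\xi$, such that the following holds for every $i$ and all real numbers $z_j$.*

*(a) $\mathbb Eh_{ij}=1/w_i$ and $\operatorname{Var}\big(\sum_jh_{ij}z_j\big)\le C_0w_i^{-2}\sum_{j\in\mathcal N_i}z_j^2$.*

*(b) If $j$ is a neighbor of $i$ and $Z$ is independent of the coefficients of receiver $i$, then*
$$\mathbb E\Big|Z+w_i\sum_{j'}h_{ij'}(z_{j'}-z_i)\Big|\ge c_0|z_j-z_i|.$$

*Proof.* (a) The weights are exchangeable and sum to one. Hence their mean is $1/w_i$, and their covariance matrix has norm at most $2\mathbb Eh_{ii}^2$. Choose $t>0$ with $\mathbb P(\xi\ge t)\ge1/2$. By Hoeffding's inequality, $\sum_{j\ne i}\xi_{ij}\ge t(w_i-1)/4$ except with probability $e^{-(w_i-1)/8}$. Since $h_{ii}\le1$ and $\mathbb E\xi^2<\infty$, this gives $\mathbb Eh_{ii}^2\le C/w_i^2$.

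(b) Exchanging $\xi_{ii}$ and $\xi_{ij}$ preserves the law of the expression and changes its value by $w_i(h_{ii}-h_{ij})(z_j-z_i)$. The expectation is therefore at least $\frac12w_i\mathbb E|h_{ii}-h_{ij}|\,|z_j-z_i|$. The factor $w_i\mathbb E|h_{ii}-h_{ij}|$ is positive for each value of $w_i$. By the law of large numbers and Fatou's lemma, its lower limit as $w_i\to\infty$ is at least $\mathbb E|\xi_{ii}-\xi_{ij}|/\mathbb E\xi>0$. ∎

## V. Control Strategy

We use the controller of [3] without modification.

### A. Flow Dynamics

On $(t_k,t_{k+1}]$, agent $i$ has a constant reference $\vartheta_i$. With a gain $a>0$, it moves according to

$$\dot p_i=\begin{cases}-a(p_i-\vartheta_i)&\text{if $i$ is safe throughout }[t_k,t],\\ r_i-a(p_i-\vartheta_i)&\text{if $i$ is in danger at }t,\\ -\dfrac{p_i(\tau)-\vartheta_i}{t_{k+1}-\tau}&\text{otherwise.}\end{cases}\tag{1}$$

In the third, *catch-up* mode, $\tau$ is the last time at which $i$ was in danger. The repulsion is $r_i=-\nabla_{p_i}\sum_{j\neq i}\rho(\|p_i-p_j\|)$, where $\rho(r)=0$ for $r>\delta_c$ and

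$$\rho(r)=\frac{\delta_c(\delta_c-\delta_s)^2}{r-\delta_s}+\frac{r^2}2-\frac{3\delta_c^2}2+\delta_c\delta_s,\qquad \delta_s<r\le\delta_c.$$

### B. Jump Dynamics

At time $t_k$, agent $i$ broadcasts $\mu_i(k)=p_i(t_k)-d_i$ if it is safe, and $\mu_i(k)=\vartheta_i(t_k)-d_i$ otherwise. Its new reference is $d_i+\zeta_i(k)$.

Define the *alarm* $\alpha_i(k)$ to be $1$ if $i$ is in danger at some time in $[t_k,t_{k+1}]$, and $0$ otherwise. Put $\lambda=e^{-aT}$ and $\gamma=1-\lambda$. The following recursion is contained in the analysis of [3].

**Proposition 2.** *Every solution satisfies*
$$\partial\mu_i(k)=\gamma_i(k)\big(\zeta_i(k)-\mu_i(k)\big),\qquad \gamma_i(k)=\gamma+\lambda\alpha_i(k)\in\{\gamma,1\}.\tag{2}$$

*Proof.* If $\alpha_i(k)=0$, integrate the first line of (1). If $\alpha_i(k)=1$, then at $t_{k+1}$ the agent either is in danger and broadcasts $\zeta_i(k)$, or has just caught up with its reference. ∎

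**Definition 1.** The *disagreement* is $\Delta(k)=\max_{i,j}\|\mu_i(k)-\mu_j(k)\|$. The *halving time* $K_{1/2}$ is the first $k$ with $\Delta(k)\le\Delta(0)/2$.

By (2), the convex hulls of the broadcast values are nested, so $\Delta$ is nonincreasing. From now on, $x_i(k)=\mu_i^x(k)$.

## VI. Convergence Time

### A. Fading Alone and Alarms Alone

The first theorem is the baseline. Its proof uses standard quadratic comparison functions, as in [5], [12].

**Theorem 1.** *Consider (2) with either (a) equal weights and arbitrary alarms, or (b) Assumption 1 and no alarms. Then*
$$\mathbb E\Delta(k)^2\le2nR\bar w\,\exp\Big(-\frac{2\lambda\gamma k}{nR\bar w^2}\Big)\Delta(0)^2.$$

*Proof.* We treat one coordinate and add the two bounds at the end. Let $L$ be the graph Laplacian, $\mathcal E=x^TLx$, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The Cauchy–Schwarz inequality along a shortest path gives
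$$(\operatorname{osc}x)^2\le R\mathcal E\le nR\bar w(\operatorname{osc}x)^2.$$

(a) Since $\mathcal E\le\sqrt n\,(\operatorname{osc}x)\|Lx\|$, we have $\|Lx\|^2\ge\mathcal E/(nR)$. The step $s=\partial x$ satisfies $(Lx)_i=-w_is_i/\gamma_i$ and $s^TLs\le2\sum_i(w_i-1)s_i^2$. Hence
$$\partial\mathcal E\le-2\sum_i\Big(\frac{w_i}{\gamma_i}-w_i+1\Big)s_i^2\le-2\sum_i\frac{s_i^2}{\gamma_i}\le-\frac{2\gamma}{nR\bar w^2}\,\mathcal E.$$

(b) Let $V=\min_z\sum_iw_i(x_i-z)^2$, so that $(\operatorname{osc}x)^2\le V\le n\bar w(\operatorname{osc}x)^2$. Jensen's inequality, applied to $x_i(k+1)=\sum_jh_{ij}(\lambda x_i+\gamma x_j)$, gives
$$(x_i(k+1)-z)^2\le\sum_jh_{ij}\big[\lambda(x_i-z)^2+\gamma(x_j-z)^2-\lambda\gamma(x_i-x_j)^2\big].$$
Multiply by $w_i$, take expectations and sum. This yields $\mathbb E_k\partial V\le-2\lambda\gamma\mathcal E\le-2\lambda\gamma V/(nR\bar w)$.

In both cases, iteration proves the claim. ∎

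### B. Arbitrary Alarms

We next let the alarms in (2) be arbitrary. This models an attacker who cannot transmit, but who can briefly trigger the proximity sensors.

**Theorem 2.** *Under Assumption 1, there are $c,C>0$, depending only on $aT$, $\bar w$ and the law of $\xi$, with the following properties.*

*(a) For any alarms and all $j\ge0$, $\mathbb E\Delta(jR)\le(1-e^{-CR})^j\Delta(0)$.*

*(b) There are an initial state with $\Delta(0)=1$ and a rule that determines $\alpha_i(k)$ from $i$ and $\zeta_i(k)-\mu_i(k)$, such that $\mathbb E[1-\Delta(k)]\le Cnk\,e^{-cR}$ for all $k$.*

*Proof.* (a) The update matrix in (2) is row-stochastic, with entries at least $\gamma h_{ij}$. Fix a root and join every agent to it by a walk of length exactly $R$, using self-loops if necessary. In a block of $R$ updates, the root's entry in row $i$ of the matrix product is at least $\gamma^R\pi_i$, where $\pi_i$ is a product of $R$ independent weights.

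We have $\mathbb Eh_{ij}^{-\nu}\le C_1:=1+\bar w\,\mathbb E\xi^\nu\,\mathbb E\xi^{-\nu}$ and $n\le\bar w^R$. By Markov's inequality and a union bound, all $\pi_i$ are at least $t=(2\bar wC_1)^{-R/\nu}$ with probability at least $1/2$. On this event, the block multiplies $\Delta$ by at most $1-\gamma^Rt$. These events are independent for disjoint blocks.

(b) Let $i_0,i_1$ be at distance $R$. Put $\kappa=\lambda c_0/(2\bar w)$ and
$$\phi_i=\sinh\big(\kappa(\operatorname{dist}(i_0,i)-R/2)\big),\qquad\mu_i(0)=(\tfrac12\operatorname{sign}\phi_i,\,0)^T.$$
Raise an alarm exactly when $\phi_i(\zeta_i^x-x_i)>0$. Then
$$\phi_i\,\partial x_i=\tfrac{1+\gamma}2\phi_i(\zeta_i^x-x_i)+\tfrac\lambda2|\phi_i|\,|\zeta_i^x-x_i|.$$
For $F=\sum_iw_i\phi_ix_i$, Proposition 1 gives
$$\mathbb E_k\partial F\ge\sum_{\{i,j\}}\big[\kappa(|\phi_i|+|\phi_j|)-|\phi_i-\phi_j|\big]\,|x_i-x_j|\ge-\kappa n\bar w.$$
Here we used $|\phi_i-\phi_j|\le\kappa(1+|\phi_i|+|\phi_j|)$ on edges.

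Since $|x_i|\le1/2$, every agent contributes a nonnegative term to $F(0)-F(k)$. The terms of $i_0$ and $i_1$ add up to at least $\sinh(\kappa R/2)(1-\Delta(k))$. Taking expectations proves (b). ∎

### C. Alarms Generated by the Swarm

We now return to the closed loop, in which alarms arise only from the agents' motion.

**Definition 2.** The tree $\mathcal T(N,m)$ consists of *cells* $l=-N,\dots,N$. Cell $l$ contains a *spine agent* $\mathsf b_l$ and an adjacent *hub* $\mathsf h_l$, each with $m$ leaves of its own. One leaf $\mathsf f_l$ of $\mathsf b_l$ is called the *feeler*. Consecutive spine agents are adjacent.

This tree has $n=(2N+1)(2m+2)$ agents and maximum degree $m+3$. Put $o_l=1$ for $l\ge0$ and $o_l=-1$ for $l<0$. Given $0<D\le\delta_c/2$ and $0<\varepsilon\le D/8$, we consider formations and initial positions with the following properties.

- **(C1)** For all $l$, $\ \delta_c<o_l(d^x_{\mathsf h_l}-d^x_{\mathsf f_l})<\delta_c+\varepsilon$ and $|d^y_{\mathsf h_l}-d^y_{\mathsf f_l}|<\varepsilon$.
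- **(C2)** All other pairs of distinct agents satisfy $|d_i^y-d_j^y|>3\delta_c$.
- **(C3)** All agents start safe, and $\|p_i(0)-d_i-(o_lD/2,0)^T\|<\varepsilon$ for $i$ in cell $l$.

These conditions define a nonempty open set. The formation is well-posed, and $|\Delta(0)-D|<2\varepsilon$.

**Theorem 3.** *Under Assumption 1, there are $m\in\mathbb N$ and $C>0$, depending only on $aT$ and the law of $\xi$, such that the following holds on $\mathcal T(N,m)$ for all $N\ge1$, all $D,\varepsilon$ as above, and all configurations satisfying (C1)–(C3). The closed loop has a unique solution, has no collisions, and achieves the formation almost surely. However,*
$$\mathbb E[\Delta(0)-\Delta(k)]\le Ck\big(\varepsilon+De^{-N/m}\big)\qquad\text{for all }k.\tag{3}$$

The mechanism is as follows. Wherever the spine values disagree, fading makes them fluctuate. The feeler follows its spine agent quickly, while the hub follows slowly because of its leaves. The two are thus in danger essentially when the hub is moving in direction $o_l$, and the alarm accelerates exactly those moves. The resulting drift pulls the two halves of the tree apart. It is proportional to the local disagreement, so it balances averaging along an exponentially decaying profile.

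The proof consists of four propositions and a final summation. We use the variables
$$g_l=x_{\mathsf b_{l+1}}-x_{\mathsf b_l},\quad v_l=x_{\mathsf h_l}-x_{\mathsf b_l},\quad f_l=x_{\mathsf b_l}-x_{\mathsf f_l},\quad u_l=o_l(v_l+f_l),$$
with $g_N=g_{-N-1}=0$. We also define $B_l(0)=0$ and $B_l(k+1)=\lambda(B_l(k)+|\partial u_l(k)|)$. The cell index is often omitted.

**Proposition 3 (Motion of a pair).** *The solution exists, is unique and collision-free, and achieves the formation almost surely. Only hubs and feelers are ever in danger. The hub and feeler of a cell have a common alarm $\alpha$, and*
$$\alpha=0\ \Rightarrow\ u\ge-4\varepsilon,\qquad\quad\alpha=1\ \Rightarrow\ u\le B+|\partial u|.\tag{4}$$

*Proof.* By reflection, assume $o_l=1$. Put $\ell=p_{\mathsf h}-p_{\mathsf f}$ and $\ell^*=\vartheta_{\mathsf h}-\vartheta_{\mathsf f}$. Consider first the motion up to the first time at which two agents other than a hub and its feeler come within distance $\delta_c$. Both members of a pair are then in the same mode, and
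$$\dot\ell=\tilde a(t)(\ell^*-\ell)+\varrho(\|\ell\|)\,\ell.\tag{5}$$
Here $\tilde a=1/(t_{k+1}-t)$ during catch-up, and $\tilde a=a$ otherwise. The function $\varrho(r)=-2\rho'(r)/r$ is nonnegative and locally Lipschitz, vanishes for $r\ge\delta_c$, and tends to infinity as $r\downarrow\delta_s$. In particular, $\|\ell\|>\delta_s$.

Outside the disc $\|\ell\|\le\delta_c$, the vector $\ell$ moves along a straight line toward $\ell^*$. By convexity, it cannot return to the disc during the period in which it leaves. Each period thus consists of a phase with $\tilde a=a$, possibly followed by one catch-up phase. This gives existence and uniqueness.

All $\mu_i$ and $\zeta_i$ stay in the initial convex hull. Hence $\ell^{*x}>\delta_c-D-2\varepsilon>0$ and $|\ell^{*y}|\le3\varepsilon$. By (5), $\ell^x$ stays positive and $|\ell^y|\le\delta_c$. The repulsions cancel in the motion of the pair's midpoint. Therefore $|p_i^y-d_i^y|\le\delta_c/2+3\varepsilon/2<\delta_c$ for every agent. By (C2), no other encounter occurs, and the description above holds for all times.

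If $\alpha(k)=0$, both agents broadcast their shifted positions at $t_k$. Then $|\ell^y(t_k)|\le3\varepsilon$, so $\ell^x(t_k)>\delta_c-3\varepsilon$. With (C1), this gives the first implication.

For the second, put $q=\ell^x-(d^x_{\mathsf h}-d^x_{\mathsf f})$. In a period with an alarm, (2) and (5) give $\dot q\ge\tilde a\,(u(k+1)-q)$. We claim that $q(t_k)\ge u(k)-B(k)$ for all $k$. This is clear whenever the pair is safe at $t_k$, since then $q(t_k)=u(k)$. If it is in danger at $t_{k+1}$, that period had no catch-up phase, and by induction
$$q(t_{k+1})\ge\lambda q(t_k)+\gamma u(k+1)\ge u(k+1)-B(k+1).$$
This proves the claim. Throughout a period with an alarm, it follows that
$$q(t)\ge\min\{q(t_k),u(k+1)\}\ge u(k)-B(k)-|\partial u(k)|.$$
Danger requires $q(t)\le\delta_c-(d^x_{\mathsf h}-d^x_{\mathsf f})<0$, which proves (4).

Finally, Theorem 2(a) shows that $\Delta(k)\to0$ almost surely. Then $u,B\to0$, so by the last two inequalities the alarms cease. Afterwards $p_i(t)-d_i$ stays in the shrinking convex hull of the broadcasts, and the formation is achieved. ∎

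We measure all quantities in a weighted average over cells and times. Fix an integer $K\ge m\ge2$, and put
$$\beta=1-\frac1K,\qquad\omega_l=\cosh\frac lm,\qquad\Omega=\sum_{l=-N}^N\omega_l,$$
$$\langle X\rangle=\frac1{K\Omega}\sum_{k\ge0}\sum_{l=-N}^N\beta^k\omega_l\,\mathbb E|X_l(k)|.$$
All sequences below are bounded. Shifting $k$ forward by at most $m$, or shifting $l$ by at most $m$, increases $\langle X\rangle$ by a factor of at most $4$. Here quantities outside the tree count as zero. Moreover, for $X,Y\ge0$ and $0\le\theta<1$,
$$\mathbb EX_l(k+1)\le\theta\,\mathbb EX_l(k)+\mathbb EY_l(k)\ \ \forall k,l\quad\Longrightarrow\quad(1-\theta)\langle X\rangle\le\langle Y\rangle+\max_lX_l(0).\tag{6}$$

In Propositions 4–6, $m$ is sufficiently large, and $c,C$ depend only on $aT$ and the law of $\xi$. We write $P\lesssim Q$ for $P\le CQ+C_m\varepsilon$, where $C_m$ may also depend on $m$. Initial differences within a cell are at most $2\varepsilon$, so the last term of (6) will always be at most $C_m\varepsilon$.

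For a spine agent or hub $i$, with set of leaves $\mathcal L_i$, define
$$S_i=\sum_{j\in\mathcal L_i}(x_i-x_j),\qquad A_i=\Big(m\sum_{j\in\mathcal L_i}(x_i-x_j)^2\Big)^{1/2},\qquad\Gamma_i=\sum_{j\in\mathcal N_i\setminus\mathcal L_i}|x_j-x_i|.$$
Then $|S_i|\le A_i$, $\Gamma_{\mathsf h}=|v|$, and $\Gamma_{\mathsf b_l}=|g_l|+|g_{l-1}|+|v_l|$.

**Proposition 4 (Leaves slow an agent down).** *With $\theta=1-\gamma/8$,*
$$\operatorname{rms}_k(m\,\partial x_i)\le C(A_i+\Gamma_i),\qquad\operatorname{rms}_k\big(A_i(k+1)\big)\le\theta A_i+C\Gamma_i.\tag{7}$$
*Consequently, with $G=\langle g\rangle+\langle v\rangle$,*
$$\langle A_{\mathsf h}\rangle+m\langle\partial x_{\mathsf h}\rangle\lesssim\langle v\rangle,\qquad\langle A_{\mathsf b}\rangle\lesssim G,\qquad\langle f\rangle+\langle\partial v\rangle+\langle\partial u\rangle+\langle B\rangle\lesssim\frac Gm.\tag{8}$$

*Proof.* Let $z=(x_i-x_j)_{j\in\mathcal L_i}$. For vectors in $\mathbb R^m$, a bar denotes the mean and $|\cdot|$ the quadratic mean, so $|z|=A_i/m$. Proposition 1(a) gives
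$$\zeta_i^x-x_i=-\bar z+r,\qquad\operatorname{rms}_k(r)\le C\big(|z|/\sqrt m+\Gamma_i/m\big).$$
This proves the first part of (7).

Put $z'_j=(1-\gamma_jh_{ji})z_j$, so that $z_j(k+1)=z'_j+\partial x_i$. Since $\gamma\le\gamma_j\le1$ and $\mathbb Eh_{ji}=1/2$, we have $\mathbb E_k|z'|^2\le(1-\gamma/2)|z|^2$. The weights $h_{ji}$ are independent, and at most one leaf can have an alarm. Hence
$$\operatorname{rms}_k\big(\bar z'-(1-\gamma/2)\bar z\big)\le2|z|/\sqrt m.$$
It follows that $z_j(k+1)=z'_j-t\bar z'+r'$, where $t=\gamma_i/(1-\gamma/2)\in[0,2]$ and $r'$ obeys the same type of bound as $r$. Subtracting $t\bar z'$ from every entry does not increase the quadratic mean. Thus
$$\operatorname{rms}_k|z(k+1)|\le\big(\sqrt{1-\gamma/2}+C/\sqrt m\big)|z|+C\Gamma_i/m,$$
which gives the second part of (7).

By (6), $\langle A_i\rangle+m\langle\partial x_i\rangle\lesssim\langle\Gamma_i\rangle$. The remaining bounds follow from (6), the definition of $B$, and
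$$\mathbb E_k|f(k+1)|\le(1-\gamma/2)|f|+\mathbb E_k|\partial x_{\mathsf b}|,\qquad|\partial x_{\mathsf f}|\le|f|.\qquad∎$$

For a spine agent or hub $i$, put
$$J_i=w_i(\zeta_i^x-x_i)+2\sum_{j\in\mathcal L_i}(\zeta_j^x-x_j),\qquad W_i=w_ix_i+2\sum_{j\in\mathcal L_i}x_j=(w_i+2m)x_i-2S_i.$$
The contributions of the edges between $i$ and its leaves cancel in expectation. Together with (2), this gives
$$\mathbb E_kJ_{\mathsf b_l}=g_l-g_{l-1}+v_l,\qquad\mathbb E_kJ_{\mathsf h}=-v,\qquad|\partial W_{\mathsf b}-\gamma J_{\mathsf b}|\le2|f|.\tag{9}$$

The next proposition is the step that fails for equal weights.

**Proposition 5 (Fading separates hub and spine).** *We have $\langle g\rangle\lesssim m^{3/4}\langle v\rangle$. Consequently,*
$$\langle f\rangle+\langle\partial v\rangle+\langle\partial u\rangle+\langle B\rangle\lesssim m^{-1/4}\langle v\rangle.\tag{10}$$

*Proof.* Since $x_{\mathsf b}=x_{\mathsf h}-v$, (8) implies, for $0\le s\le m$,
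$$\langle x_{\mathsf b}(\cdot+s)-x_{\mathsf b}\rangle\lesssim\langle v\rangle,\qquad\langle g(\cdot+s)-g\rangle\lesssim\langle v\rangle.\tag{11}$$
Define the martingale differences $\eta(k)=J_{\mathsf b}(k)-\mathbb E_kJ_{\mathsf b}(k)$ and their sums $M(k)=\sum_{s=0}^{m-1}\eta(k+s)$.

We first bound $M$ from above. By (8) and (11), $\langle W_{\mathsf b}(\cdot+m)-W_{\mathsf b}\rangle\lesssim m\langle v\rangle+\langle g\rangle$. Summing (9) over $m$ updates, and using (8) and (11) again, yields
$$\big\langle M_l+m(g_l-g_{l-1})\big\rangle\lesssim m\langle v\rangle+\langle g\rangle.$$
Since $\mathbb E_kM(k)=0$, we have $\mathbb E_k|M|\le2\mathbb E_k|M+Z|$ for every $Z$ known at time $k$. Therefore
$$\langle M\rangle\lesssim m\langle v\rangle+\langle g\rangle.\tag{12}$$

We also need a pathwise bound. Let $O_l(k)$ be the oscillation of $x(k)$ over the cells $l'$ with $|l'-l|\le m$. Each update forms convex combinations of neighboring values, so $|\eta_l(k+s)|\le CmO_l(k)$ for $s<m$. Hence $|M|\le Q:=Cm^2O$, and $Q(k)$ is known at time $k$. Moreover, $O_l$ is at most twice the sum of $|g|+|v|+A_{\mathsf b}+A_{\mathsf h}$ over those cells. By (8), $\langle Q\rangle\lesssim m^3G$.

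Burkholder's inequality [13] states that, for $p>1$, martingale differences $\eta_s$ satisfy $\mathbb E(\sum_s\eta_s^2)^{p/2}\le C_p\mathbb E|\sum_s\eta_s|^p$. We apply it conditionally with $p=13/12$, together with the Cauchy–Schwarz, Jensen and Young inequalities:
$$\frac1{\sqrt m}\sum_{s<m}\mathbb E_k|\eta(k+s)|\le C\big(\mathbb E_k|M|^p\big)^{1/p}\le CQ^{1/13}\big(\mathbb E_k|M|\big)^{12/13}\le C\big(m^{-3}Q+m^{1/4}\mathbb E_k|M|\big).$$

Proposition 1(b) gives $\mathbb E_k|\eta_l(k)|\ge c_0|g_l(k)|$ for every $k$. Averaging the last display, and using (11) and (12), we obtain
$$m^{1/2}\langle g\rangle\lesssim m^{1/4}\langle g\rangle+m^{5/4}\langle v\rangle.$$
For large $m$, the first term on the right is absorbed by the left side. Then (10) follows from (8). ∎

**Proposition 6 (Alarms rectify the fluctuations).** *There are a constant $\sigma\in[\lambda/6,1]$ and variables $U_l(k)$ such that*
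$$\mathbb E_k\partial U_l=g_l-g_{l-1}+o_l\sigma|v_l|+Y_l,\qquad\langle Y\rangle\lesssim m^{-1/8}\langle v\rangle.\tag{13}$$
*Each $U_l(k)$ is a convex combination of the values $x_i(k)$ in cell $l$, multiplied by a deterministic constant $\pi_l=\pi_{-l}\ge1$.*

*Proof.* Put $\Lambda_0=(3m+2)/\gamma$ and $\Lambda_1=m+2+2m/\gamma$. The leaves of a hub have no alarms, so (2) gives
$$J_{\mathsf h}=\Lambda_\alpha\,\partial x_{\mathsf h}-\tfrac2\gamma\,\partial S_{\mathsf h}.\tag{14}$$
Let $\chi(k)=1$ if $o_lv(k)<0$, and $\chi(k)=0$ otherwise. Unlike $\alpha(k)$, this is known at time $k$. Define
$$\bar\Lambda=\frac{2\Lambda_0\Lambda_1}{\Lambda_0+\Lambda_1},\qquad\sigma=\frac{\Lambda_0-\Lambda_1}{\Lambda_0+\Lambda_1}\ge\frac\lambda6,\qquad\hat x=x_{\mathsf h}-\frac{2S_{\mathsf h}}{\gamma\Lambda_\chi},\qquad U=\frac{W_{\mathsf b}}\gamma+\bar\Lambda\hat x.$$
Since $\gamma\Lambda_\chi>2m$, $\hat x$ is a convex combination of the values of the hub and its leaves. This proves the last statement, with $\pi_l=(w_{\mathsf b_l}+2m)/\gamma+\bar\Lambda$.

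By (14),
$$\bar\Lambda\,\partial\hat x=\frac{\bar\Lambda}{\Lambda_\chi}J_{\mathsf h}+\bar\Lambda\Big(1-\frac{\Lambda_\alpha}{\Lambda_\chi}\Big)\partial x_{\mathsf h}-\frac2\gamma S_{\mathsf h}(k+1)\,\partial\Big(\frac{\bar\Lambda}{\Lambda_\chi}\Big).$$
We have $\bar\Lambda/\Lambda_0=1-\sigma$ and $\bar\Lambda/\Lambda_1=1+\sigma$. By (9), the first term has conditional mean $-v+o_l\sigma|v|$. The other two terms are bounded by $CIZ$, where
$$Z=m|\partial x_{\mathsf h}|+A_{\mathsf h}(k+1)$$
and $I$ is the indicator of the event that $\alpha(k)\ne\chi(k)$ or $\chi(k+1)\ne\chi(k)$. In view of (9) and (10), it remains to prove $\langle IZ\rangle\lesssim m^{-1/8}\langle v\rangle$.

A change of $\chi$ implies $|v|\le|\partial v|$. Combining this with (4) gives
$$I|v|\le|f|+B+|\partial u|+|\partial v|+4\varepsilon.$$
Thus $\hat v=m^{1/8}|v|$ satisfies $\langle I\hat v\rangle\lesssim m^{-1/8}\langle v\rangle$, by (10).

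For $z,r\ge0$, let $\psi(z,r)=\sqrt{z^2+r^2}-r$. This function is increasing and convex in $z$, concave in $z^2$, and 1-Lipschitz in $r$. Also, $z\le r+\psi(z,r)$ and $\psi(t|v|,\hat v)\le t^2m^{-1/8}|v|$ for $t\ge0$.

Put $\Psi=\psi(A_{\mathsf h},\hat v)$. The Lipschitz property, Jensen's inequality in $z^2$ with (7), and convexity in $z$ give
$$\begin{aligned}\mathbb E_k\Psi(k+1)&\le\psi(\theta A_{\mathsf h}+C|v|,\hat v)+m^{1/8}\mathbb E_k|\partial v|\\&\le\theta\Psi+Cm^{-1/8}|v|+m^{1/8}\mathbb E_k|\partial v|.\end{aligned}$$
By (6) and (10), $\langle\Psi\rangle\lesssim m^{-1/8}\langle v\rangle$.

Next, (7) gives $\operatorname{rms}_k(Z)\le C(A_{\mathsf h}+|v|)$. Concavity in $z^2$ implies $\psi(tz,r)\le t^2\psi(z,r)$ for $t\ge1$. The same argument therefore yields
$$\mathbb E_k\psi(Z,\hat v)\le C\Psi+Cm^{-1/8}|v|.$$
Since $IZ\le I\hat v+\psi(Z,\hat v)$, the required bound follows. ∎

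*Proof of Theorem 3.* By Proposition 3, only (3) remains to be shown. Put $\phi_l=\sinh(l/m)$ and $F=\sum_l\phi_lU_l$. We use
$$o_l\phi_l=\omega_l-e^{-|l|/m},\quad0\le\phi_{l+1}-\phi_l\le\frac{3\omega_l}m,\quad\sum_le^{-|l|/m}\le3m,\quad\Omega\ge e^{N/m},\quad|v_l|\le2D.$$
Multiply (13) by $\phi_l$, sum by parts in $l$, and apply Proposition 5. This gives
$$\begin{aligned}\frac1{K\Omega}\sum_{k\ge0}\beta^k\,\mathbb E\,\partial F(k)&\ge\sigma\langle v\rangle-\frac3m\langle g\rangle-\langle Y\rangle-6mDe^{-N/m}\\&\ge\Big(\frac\lambda6-Cm^{-1/8}\Big)\langle v\rangle-C_m\big(\varepsilon+De^{-N/m}\big).\end{aligned}\tag{15}$$
We now fix $m$ so large that Propositions 4–6 hold and the coefficient of $\langle v\rangle$ is nonnegative. This choice depends only on $aT$ and the law of $\xi$.

Let $\Phi=\sum_{l\ge1}\phi_l\pi_l$, so that $\Omega\le3\coth(1/m)\,\Phi$. Since $F=\sum_{l\ge1}\phi_l(U_l-U_{-l})$, we have
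$$F(k)\le\Phi\,\Delta(k),\qquad F(0)\ge\Phi(D-2\varepsilon)\ge\Phi(\Delta(0)-4\varepsilon).$$
Summation by parts in $k$, monotonicity of $\Delta$, and $\beta^{K-1}\ge1/e$ yield
$$\sum_{k\ge0}\beta^k\,\mathbb E\,\partial F(k)=\frac1K\sum_{k\ge1}\beta^{k-1}\,\mathbb E[F(k)-F(0)]\le\Phi\Big(4\varepsilon-\frac1e\,\mathbb E[\Delta(0)-\Delta(K)]\Big).$$
Together with (15), this proves (3) for every $k=K\ge m$. For $1\le k<m$, it follows from monotonicity after enlarging $C$. ∎

*Remark.* The restriction $D\le\delta_c/2$ serves only to keep a hub and its feeler from passing each other or leaving their lane. Suppose that $d^y_{\mathsf h_l}=d^y_{\mathsf f_l}$ for all $l$ and $\mu_i^y(0)=0$ for all $i$. Then the motion is horizontal, and the potential preserves the order of each pair. The same proof gives (3) for every $D>0$ and $\varepsilon\le\min\{D/8,\delta_c\}$. Margins of order $\delta_c$ are thus possible, if one gives up openness and starts the two halves far apart.

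## VII. Communication Cost

Since $\Delta(0)\ge3D/4$, Markov's inequality turns (3) into
$$\mathbb P(K_{1/2}\le k)\le Ck\big(\varepsilon/D+e^{-N/m}\big).$$
Halving the disagreement therefore takes at least of order $\min\{D/\varepsilon,e^{N/m}\}$ updates with probability at least $1/2$. For $\varepsilon\le De^{-N/m}$, Theorem 2(a) supplies a matching upper bound, and
$$e^{cn}\le K_{1/2}\le e^{Cn}$$
with probability tending to one as $N\to\infty$.

The following table compares three schemes on these trees, from the same initial broadcasts. The bounds hold with high probability, and the first two rows follow from Theorem 1.

| Scheme | Updates to halve $\Delta$ | Channel uses |
|---|---|---|
| Orthogonal broadcasts, with collision avoidance | $O(n^2\log n)$ | $O(n^3\log n)$ |
| OtA, without collision avoidance | $O(n^2\log n)$ | $O(n^2\log n)$ |
| OtA, with collision avoidance as in [3] | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |

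The saving of OtA communication per update is thus more than lost in the worst case.

There is a simple remedy. Each agent can keep $\mu_i$ as an internal variable, update it by (2) with $\gamma_i\equiv\gamma$, and broadcast it regardless of alarms. This agrees with [3] until the first alarm and needs no additional channel. Theorem 1(b) then bounds the agreement time for every formation. The remedy does not address physical deadlocks caused by the potential field.

## VIII. Conclusion

We have shown that keeping repulsive forces out of the broadcasts does not decouple collision avoidance from OtA consensus. The alarms still select the step sizes, and their correlation with the fading converts unbiased fluctuations into a drift. On fixed undirected networks of bounded degree, this can raise the agreement time from polynomial to exponential, although neither ingredient does so alone.

The closed-loop lower bound uses specially built trees and formations whose margins are small compared with the initial disagreement. We do not know whether a superpolynomial delay is possible on simpler networks without false alarms, or when the ratio of disagreement to margin is polynomially bounded.
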